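# Tight Bounds for Gaussian Mean Estimation when Privacy Budgets Depend on the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized differential privacy (PDP) lets each user choose a privacy budget. The known optimal rates for Gaussian mean estimation assume that this choice is independent of the user's data. We remove that assumption and determine the minimax error up to universal constants, in every dimension $d$ and for every distribution of budgets. We work with pure PDP, constant confidence, a public population size $n$, and a mean in the unit ball. The rate is the same whether the budgets are public or hidden.

When the covariance is unknown and lies between $I$ and $2I$, it is optimal to discard the most private users and treat the rest uniformly. When the covariance is the identity, thresholding can be suboptimal. Users with large budgets, although self-selected, confine the mean to a set of low complexity, and the remaining users choose within that set. The gain over the best threshold can be of order $\min\{d^{1/3},\sqrt{\log n}\}$ and is never larger. Our estimators need no knowledge of the budget distribution. We do not claim that they are computationally efficient.

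## 1 Introduction

Mean estimation is the basic test problem for private statistics. Differential privacy [DMNS06] limits the influence of every record by a common budget $\varepsilon$. *Personalized differential privacy* (PDP) [JYC15] gives user $i$ an individual budget $\varepsilon_i$. It has two standard forms.

- **Bounded PDP.** The budgets are public, and the value of each record is protected.
- **Unbounded PDP.** Each user's presence is protected, and hence so is that user's budget.

Dong and Ge [DG26] study a univariate Gaussian in both models. For sorted budgets and unit variance, they obtain the rate $\max_k(\sum_{i\le k}\varepsilon_i+\sqrt{n-k})^{-1}$ up to logarithmic factors. Their analysis uses the independence of budgets and records. Yet a main reason to hide a budget is that it says something about the record: people with unusual incomes or diagnoses may ask for more protection.

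Dependence changes the problem. Suppose that users below the mean choose budget $1$, and users above it choose $n^{-0.9}$. With independent budgets, this profile would allow error about $n^{-1/2}$. Here the budget-weighted average that attains that rate has constant bias. We show that the minimax error for this profile is of order $n^{-0.1}$.

In this work, the pairs (record, budget) are i.i.d., the records are Gaussian, the budgets have law $\nu$, and the dependence between them is arbitrary. The population size $n$ is public. It includes the users who decline to take part, whose budget is $0$. Let $N(\tau)=n\,\nu([\tau,\infty))$, and define

$$h(B)=\inf_{\tau>0}\Big\{\ln\frac{n}{N(\tau)}+\tau+\frac{B}{\tau N(\tau)}\Big\}.\tag{1}$$

The first term is the bias from losing the users below $\tau$. The other two balance sampling error against the privacy cost of learning $B$ parameters. Our main results are as follows. They hold in both PDP models, with constant probability, for $\|\mu\|\le1$.

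**The unknown covariance setting.** Let $I\preceq\Sigma\preceq2I$.

*Lower bound.*

**Theorem 1 (Informal, see Theorem 5).** Every PDP estimator has worst-case error $\Omega(\min\{1,h(d)\})$.

*Upper bound.*

**Theorem 2 (Informal, see Theorem 6).** A PDP estimator that does not know $\nu$ has error $O(\min\{1,h(d)\})$.

The estimator chooses one threshold, discards the users below it, and gives the others a uniform guarantee.

**The known covariance setting.** Let $\Sigma=I$. Write $\log^*k$ for the number of applications of $\log_2$ needed to bring $k$ to at most $1$. For integers $j,k$, put

$$a(k)=\min_{1\le j\le k}\frac{h(2^jk)}{\sqrt j},\qquad \rho^2=\sum_{m=0}^{\log^*d}\ \max_{k\le d,\ \log^*k=m}a(k)^2.\tag{2}$$

Here $a(k)$ is the size of a shift that self-selection can conceal in $k$ dimensions. Shifts concealed at widely separated values of $k$ add in squares.

*Lower bound.*

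**Theorem 3 (Informal, see Theorem 7).** Every PDP estimator has worst-case error $\Omega(\min\{1,\rho\})$.

*Upper bound.*

**Theorem 4 (Informal, see Theorem 8).** A PDP estimator that does not know $\nu$ has error $O(\min\{1,\rho\})$.

For example, suppose a fraction $\eta\le1/2$ of the users have budget $\varepsilon\le1$ and the others have budget $1$. Let $K=\eta n\varepsilon$ and $d\le n$. The best threshold gives error of order $\sqrt{d/n}+\eta\min\{1,d/K\}$. The minimax error has order

$$\sqrt{\frac dn}+\eta\min\Big\{1,\ \frac dK,\ K^{-1/3}+\frac1{\sqrt{\log_2(2+n\eta^2/d)}}\Big\}.\tag{3}$$

Thus, in a sufficiently large population, the dimension-free quantity $K^{-1/3}$ competes with the usual $d/K$.

Both upper bounds also hold when the budgets depend on the entire dataset, with $h$ computed from the realized budgets. They extend to $\|\mu\|\le R$ under condition (5) below.

### 1.1 Related Work

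With independent budgets, optimal mean estimation is studied in [CMC25] for bounded data and in [DG26] for Gaussians. Cyffers and Ziani [CZ26] compare thresholding with weighted averages in that model.

Correlation between data and privacy demands goes back to Ghosh and Roth [GR11]. The closest work is by Chaudhuri and Courtade. In [CC25a] they obtain minimax rates for empirical means on $[0,1]$ and for frequencies, with public budgets and worst-case data. Our $h(1)$ is a Gaussian counterpart of their rate. They list the statistical model with jointly generated data and budgets as one they do not treat. In [CC25b] they advocate add/remove privacy under correlation and give mechanisms for it, noting that these can be biased.

Data missing not at random are studied without privacy in [MVBWS24, VPHK26, DKP26]. There, Gaussian tails give a $\sqrt{\log n}$ gain when every record has a guaranteed chance of being observed. We assume no such guarantee. Our gain comes from the small budgets of the users who would otherwise be missing.

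Using public records to build a cover for a private selection is the idea of [ABM19]; see also [BKS22]. In those works the public records are not self-selected.

## 2 Overview of Techniques

### 2.1 Mean Estimation with Unknown Covariance

**Lower bound.** A shifted Gaussian with slightly larger variance contains most of the unshifted one. We give the common part to the users with large budgets, so that only the most private users carry information about the shift.

**Upper bound.** We estimate $h$ privately, which determines a threshold. We then apply the exponential mechanism with Tukey depth, as in [LKKO21, BGSUZ21].

### 2.2 Mean Estimation with Known Covariance

**Lower bound.** The variance can no longer be inflated. Instead we hide a shift by rejection sampling. Users who survive more rounds receive larger budgets and carry exponentially less information. We run this process on several blocks of coordinates in succession.

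**List reduction.** The users above a threshold form a subset of a Gaussian sample. Several means may be consistent with this subset, but their densities must then overlap substantially. This bounds their Gaussian width, and so a short list of points approximates all of them.

The estimator releases successively shorter lists, which users with successively smaller budgets can afford to select. Each list consists of midpoints of the previous one. This device, borrowed from model aggregation, makes the errors add in squares and match the lower bound.

## 3 Preliminaries

### 3.1 Notations

A dataset $D$ is a finite multiset of pairs $(x,\varepsilon)\in\mathbb R^d\times[0,\infty)$. We write $\|y\|_\Sigma=\|\Sigma^{-1/2}y\|$, and $\phi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive universal constants. We write $f\asymp g$ when $cg\le f\le Cg$, and use $\lesssim,\gtrsim$ for the one-sided bounds.

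We write $h_\nu$ for (1). We write $h_D$ for (1) computed with $N_D(\tau)=\min\{n,\#\{i:\varepsilon_i\ge\tau\}\}$. Terms with $N(\tau)=0$ are infinite. Put $\bar h(B)=\min\{h(B),B^{1/4}\}$.

Both $h$ and $\bar h$ are nondecreasing, and multiplying $B$ by $t\ge1$ multiplies them by at most $t$. If the expression in (1) has value $v$ at $\tau$, then

$$N(\tau)\ge ne^{-v},\qquad \tau N(\tau)\ge B/v,\qquad N(\tau)\ge 4B/v^2.\tag{4}$$

In particular, $h(B)\ge2\sqrt{B/n}$.

### 3.2 Personalized Differential Privacy

**Definition 1.** A mechanism is *$\gamma$-private* if adding any pair $(x,\varepsilon)$ to any dataset changes the probability of every event by a factor of at most $e^{\gamma\varepsilon}$, in either direction. *Unbounded PDP* is the case $\gamma=1$. A mechanism satisfies *bounded PDP* if, for every fixed budget vector, changing $x_i$ changes probabilities by a factor of at most $e^{\varepsilon_i}$.

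The parameters $\gamma$ add under adaptive composition. Our estimators are $\frac12$-private, so they satisfy both definitions. Our lower bounds use only that changing $x_i$ changes probabilities by at most $e^{2\varepsilon_i}$, which both definitions imply.

**Definition 2.** For a Gaussian class $\mathfrak N$, let $\mathrm{Err}(\mathfrak N,\nu)$ be the infimum of the radii $r$ with the following property. Some PDP mechanism, given $n$ i.i.d. pairs, satisfies $\|\hat\mu-\mu\|\le r$ with probability at least $2/3$ under every joint law whose record marginal is in $\mathfrak N$ and whose budget marginal is $\nu$.

We use
$$\mathfrak N_{\rm u}=\{\mathcal N(\mu,\Sigma):\|\mu\|\le1,\ I\preceq\Sigma\preceq2I\},\qquad \mathfrak N_{\rm k}=\{\mathcal N(\mu,I):\|\mu\|\le1\}.$$

**Lemma 1 (Exponential mechanism [MT07]).** Suppose that adding $(x,\varepsilon)$ raises every score $s_D(y)$ by an amount in $[0,\gamma\varepsilon]$. Then sampling with density proportional to $e^{s_D(y)}$ is $\gamma$-private.

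*Proof.* The numerator and the normalizer each grow by a factor in $[1,e^{\gamma\varepsilon}]$. ∎

### 3.3 Probabilistic Tools

We use the following standard facts [BLM13, Ver18]. Let $Z$ be a standard Gaussian vector.

- **VC bound.** For a class of VC dimension $V$, the expected largest deviation of sample counts from their means is at most $C\sqrt{nV}$. Intersections of $M$ halfspaces in $\mathbb R^d$ have $V\le CdM^2$.
- **Gaussian concentration.** If $F$ is $\Delta$-Lipschitz, then $\mathbb Ee^{F(Z)}\le e^{\mathbb EF(Z)+\Delta^2/2}$.
- **Sudakov's inequality.** If $\theta_1,\dots,\theta_M$ are pairwise at distance at least $r$, then $\mathbb E\max_i\langle\theta_i,Z\rangle\ge cr\sqrt{\ln M}$.
- **Spherical tails.** If $v$ is a uniform unit vector in $\mathbb R^k$, then $\mathbb Ee^{\langle t,v\rangle}\le e^{\|t\|^2/(2k)}$. Hence each coordinate exceeds $s\geq0$ with probability at most $e^{-ks^2/2}$.

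**Lemma 2.** Let $v_\ell\in\mathbb R^{k_\ell}$ be independent uniform unit vectors. Let $\mu=(\alpha_1v_1,\dots,\alpha_Lv_L,0)$, with norm $A>0$. If $I(v_\ell;\hat\mu)\le k_\ell/32$ for all $\ell$, then $\Pr[\|\hat\mu-\mu\|>A/10]>1/3$.

*Proof.* Let $m_\ell=\mathbb E[v_\ell\mid\hat\mu]$. Apply the Donsker–Varadhan inequality to the posterior of $v_\ell$, with test function $\langle k_\ell m_\ell,\cdot\rangle$. It gives $\mathbb E\|m_\ell\|^2\le2I(v_\ell;\hat\mu)/k_\ell\le1/16$. Hence $\mathbb E\langle\hat\mu/\|\hat\mu\|,\mu\rangle\le A/4$, with the convention $0/0=0$.

If the error were at most $A/10$ with probability at least $2/3$, this expectation would be at least $(\frac23\cdot0.99-\frac13)A>A/4$. ∎

## 4 PDP Mean Estimation with Unknown Covariance

### 4.1 Lower bound

Represent the budget as $q(U)$, where the *rank* $U$ is standard exponential and $q$ is nondecreasing. The lower bounds hold even if the mechanism sees the ranks. If all budgets are zero, the output is independent of the records and Lemma 2 applies directly. We therefore assume that $h_\nu$ is finite.

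**Lemma 3.** If $0<H\le h_\nu(B)$ and $0\le u\le H/3$, then at least one of the following holds:

$$\text{(P)}\quad ne^{-u}q(u)\le 3B/H,\qquad\qquad\text{(S)}\quad ne^{-u}\le9B/H^2.$$

*Proof.* Assume $q(u)>0$, since otherwise (P) holds. Take $\tau=\min\{q(u),H/3\}$. Then $N(\tau)\ge ne^{-u}$, so $H\le 2H/3+Be^u/(n\tau)$. Rearranging gives (P) or (S). ∎

The next lemma is a relative-entropy version of the hybrid bound in [CMC25, DG26]; compare also [ASZ21].

**Lemma 4.** Partition the ranks into finitely many intervals, called groups. Under $\mathbb P$ and $\mathbb Q$, let the record have conditional law $P_g$ and $Q_g$, respectively, whenever $U\in g$. Put $\pi_g=\Pr[U\in g]$ and $\beta_g=\mathbb E[q(U)\mathbf 1_{U\in g}]$. For every PDP mechanism $\mathcal M$ and every set $\mathcal A$ of groups,

$$\mathrm{KL}\big(\mathcal M(\mathbb P^n)\,\|\,\mathcal M(\mathbb Q^n)\big)\le2n\sum_{g\in\mathcal A}\beta_g\,\mathrm{TV}(P_g,Q_g)+n\sum_{g\notin\mathcal A}\pi_g\,\mathrm{KL}(P_g\|Q_g).$$

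*Proof.* Draw $D\sim\mathbb P^n$. Form $D'$ by replacing each record in a group $g\in\mathcal A$ with a maximally coupled draw from $Q_g$. Compare $(D',\mathcal M(D))$ with $(D'',\mathcal M(D''))$, where $D''\sim\mathbb Q^n$ and all datasets include their ranks.

The divergence between the first coordinates is the second term of the bound. By convexity and group privacy, the conditional divergence is at most $\mathbb E\sum_{i:x_i\ne x_i'}2\varepsilon_i$, which is the first term. Conclude by the chain rule and data processing. ∎

**Theorem 5.** For all $n,d,\nu$, we have $\mathrm{Err}(\mathfrak N_{\rm u},\nu)\ge c\min\{1,h_\nu(d)\}$.

*Proof.* Let $H=\min\{1,h_\nu(d)\}$ and $s=\kappa H$, where $\kappa$ is a small constant. Take $\mu=sv$ with $v$ a uniform unit vector. Apply Lemma 3 with $B=d$ and $u=H/3$.

If (S) holds, use covariance $I$ and independent budgets. Then $I(v;\hat\mu)\le ns^2/2\le7\kappa^2d$.

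If (P) holds, use covariance $I+svv^\top$. With $z=\langle v,x\rangle$, the density of this Gaussian relative to $\mathcal N(0,I)$ is

$$(1+s)^{-1/2}\exp\Big(\frac{s(z^2+2z-s)}{2(1+s)}\Big)\ge e^{-s}.$$

We may therefore give records of law $\mathcal N(0,I)$ to the users with $U>s$, and the residual law to the others. Let $\mathbb Q$ have standard Gaussian records independent of the ranks. Lemma 4, with $\mathcal A=\{[0,s]\}$, gives $I(v;\hat\mu)\le2ns\,q(s)\le9\kappa d$.

In both cases Lemma 2 applies once $\kappa$ is small enough. ∎

### 4.2 Estimating the Privacy Profile

**Lemma 5.**

(a) A $\frac18$-private mechanism outputs a positive function $\hat h$ such that, with probability at least $0.99$,
$$\bar h_D(B)<\hat h(B)\le C\bar h_D(B)\quad\text{for all }1\le B\le4^d.$$

(b) If the $n$ budgets are i.i.d. from $\nu$, then with probability at least $0.99$, $\bar h_D(B)\le C\bar h_\nu(B)$ for all $B\ge1$.

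*Proof.* (a) Deleting a user cannot decrease $\bar h_D(B)$, and it changes nothing if the cap $B^{1/4}$ is already attained. Otherwise, consider any $\tau$ with value $v<B^{1/4}$. By (4), $N=N_D(\tau)>4$. Deleting a user with budget $\varepsilon$ affects this value only if $\varepsilon\ge\tau$. In that case the value rises by at most

$$\frac{1+v}{N-1}\le\frac43(1+v)\frac{\varepsilon v}{B}\le\frac{3\varepsilon}{\sqrt B}\,v.$$

Thus $\ln\bar h_D(B)$ changes by at most $3\varepsilon/\sqrt B$.

For $0\le m\le2d$, release $Y_m=\ln\bar h_D(2^m)+\mathrm{Lap}(160\cdot2^{-m/4})$. The total privacy loss is at most $\sum_m3\varepsilon2^{-m/4}/160\le\varepsilon/8$. With probability $0.99$, all the noise terms are smaller in absolute value than a constant $C'$. Set $\hat h(B)=\exp(Y_{\lceil\log_2B\rceil}+C')$.

(b) It suffices to treat $B=2^m$. The claim is immediate if $h_\nu(B)\ge B^{1/4}/20$. Otherwise choose $\tau$ with value $v<\min\{2h_\nu(B),B^{1/4}/20\}$, and let $s=\min\{1/2,20v\}$. Chebyshev's inequality and (4) give

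$$\Pr[N_D(\tau)<(1-s)N(\tau)]\le\frac{v^2}{4Bs^2}\le\frac1{400\sqrt B}.$$

These probabilities sum to less than $0.01$. Outside these events, $h_D(B)\le2s+2v\le42v$. ∎

### 4.3 PDP Mean Estimation

Let $T_S(\theta)$ be the least number of points of $S$ in a closed halfspace containing $\theta$. Let $c_1$ be a small constant.

> **Algorithm 1: TrimmedDepth.** Input: $D$, a radius $R\ge1$, and $H=\hat h(d)$.
>
> 1. If $H>c_1$, return $0$.
> 2. Set $\tau_1=128\,d\ln(R)/n$ and $\tau_2=d/(nH)$. Let $S_t$ be the records with budget at least $\tau_t$.
> 3. Return a point of the ball $\{\|\theta\|\le R+1\}$, drawn with density proportional to
> $$\exp\Big(\tfrac1{16}\big[\tau_1\min\{T_{S_1}(\theta),n/4\}+\tau_2T_{S_2}(\theta)\big]\Big).$$

For $R=1$ the first term vanishes, and only one threshold is used. For $R>1$ we require

$$h_D(d)\le c\qquad\text{and}\qquad N_D\big(128\,d\ln(R)/n\big)\ge0.9n.\tag{5}$$

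**Theorem 6.** Algorithm 1, together with the computation of $\hat h$, is $\frac14$-private. Let the $n$ records be i.i.d. $\mathcal N(\mu,\Sigma)$, with $\|\mu\|\le R$ and $\Sigma\succeq I$. Let the budgets depend on them arbitrarily. With probability at least $0.95$, whenever $R=1$ or (5) holds,

$$\|\hat\mu-\mu\|_\Sigma\le C\min\{1,\bar h_D(d)\}.$$

Consequently, $\mathrm{Err}(\mathfrak N_{\rm u},\nu)\asymp\min\{1,h_\nu(d)\}$.

*Proof.* Privacy follows from Lemmas 1 and 5. Assume the event of Lemma 5(a). Assume also that every halfspace count of the full sample is within $C\sqrt{nd}$ of its mean, which has probability at least $0.99$.

If $H>c_1$, then (5) fails, and for $R=1$ the output $0$ meets the bound. So let $H\le c_1$. Then $h_D(d)<H$. By (4), $|S_2|\ge n(1-H)$ and $\sqrt{d/n}\le H/2$. Writing $r=\|\theta-\mu\|_\Sigma$, we obtain

$$|T_{S_2}(\theta)-n\Phi(-r)|\le CnH.$$

Likewise, under (5), $T_{S_1}(\theta)\ge n/4$ when $r\le H$, and $T_{S_1}(\theta)\le n/8$ when $r\ge2$.

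Let $G_s$ be the part of the sampling ball on which $r\le sH$. By convexity, $\mathrm{vol}(G_s)\le s^d\,\mathrm{vol}(G_1)$ for $s\ge1$. Also, $G_1$ contains a Euclidean ball of radius $H$.

We compare densities with their minimum on $G_1$, using $\Phi(-r)\le1/2-r/5$ on $[0,2]$. The shell $sH\le r<\min\{(s+1)H,2\}$ has probability at most $((s+1)e^{C-s/80})^d$. The region $r\ge2$ has probability at most

$$\Big(\frac{R+1}{H}\cdot\frac1R\cdot e^{C-1/(40H)}\Big)^d.$$

For small $c_1$ and a large constant $C'$, this region and the shells with integer $s\ge C'$ have total probability at most $0.01$. Thus $r\le C'H$, as required.

The minimax statement follows from Lemma 5(b) and Theorem 5. ∎

## 5 PDP Mean Estimation with Known Covariance

### 5.1 Lower bound

We first conceal a shift in one block of $k$ coordinates. Fix $0<\alpha\le1/6$. For a unit vector $v$, let $f_{v,0}$ be the density of $\mathcal N(\alpha v,I_k)$, and let $g_0=\phi$. For $1\le j\le k$, set

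$$g_j(x)=\phi(x)\exp\big(-\alpha^2/2-4\alpha\|x\|\sqrt{j/k}\big),\qquad f_{v,j}=\min\{f_{v,0},g_j\}.$$

The functions $f_{v,j}$ decrease with $j$. By rotational symmetry, their masses $e^{-u_j}=\int f_{v,j}$ do not depend on $v$.

**Lemma 6.** For $0\le j\le k$ and unit vectors $v,v'$:

1. $u_j\le6\alpha\sqrt j\le j$.
2. $\|f_{v,j}-f_{v',j}\|_1\le2\alpha e^{-4j}$.
3. $e^{-u_j}\,\mathrm{KL}\big(e^{u_j}f_{v,j}\,\|\,g_j/\!\int g_j\big)\le2\alpha^2e^{-3j}$, and this divergence is zero for $j=k$.

*Proof.* For $j=0$, these are standard bounds for Gaussian shifts. Let $j\ge1$. We have

$$f_{v,j}/f_{v,0}\ge\exp\big(-\alpha|\langle v,x\rangle|-4\alpha\|x\|\sqrt{j/k}\big).$$

Jensen's inequality gives $u_j\le\alpha\sqrt{1+\alpha^2}(1+4\sqrt j)$, which proves item 1.

Next, $f_{v,j}/g_j=e^{-\alpha W}$, where $W=(-\langle v,x\rangle-4\|x\|\sqrt{j/k})_+\le|\langle v,x\rangle|$. Under $\phi$, the event $W>0$ has probability at most $e^{-8j}$, and it is empty when $j=k$. Since $g_j\le\phi$, Cauchy–Schwarz gives

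$$\int(g_j-f_{v,j})\le\alpha e^{-4j},\qquad\int g_j(1-f_{v,j}/g_j)^2\le\sqrt3\,\alpha^2e^{-4j}.$$

The first bound proves item 2. The divergence in item 3 is at most the corresponding $\chi^2$-divergence. That in turn is at most $e^{2u_j}$ times the second integral. Now use $u_j\le j$. ∎

**Theorem 7.** For all $n,d,\nu$, we have $\mathrm{Err}(\mathfrak N_{\rm k},\nu)\ge c\min\{1,\rho\}$, where $\rho$ is computed from $h=h_\nu$.

*Proof.* **Choosing the blocks.** We find dimensions $k_1<\dots<k_L$ and numbers $0<a_\ell\le a(k_\ell)$ such that

$$k_{\ell+1}\ge16^{k_\ell},\qquad a_{\ell+1}\sqrt{k_{\ell+1}}\ge2a_\ell\sqrt{k_\ell},\qquad\sum_\ell k_\ell\le d,\qquad c\min\{1,\rho^2\}\le\sum_\ell a_\ell^2\le1.$$

Start with one maximizer for each term of (2), with $a_\ell=a(k_\ell)$. Keep the residue class of $m$ modulo $4$ that contributes most. This ensures the first condition.

Scan upward, deleting any block that violates the second condition relative to the last block kept. The blocks deleted after a kept block $\ell$ contribute at most $4a_\ell^2\sum_{\ell'>\ell}k_\ell/k_{\ell'}\le4a_\ell^2$.

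Next keep either the largest block alone or all the others, whichever contributes more. This ensures the third condition. Finally, scale the $a_\ell$ down by a common factor if necessary.

Set $\alpha_\ell=\kappa a_\ell$ for a small constant $\kappa$, and take $\mu$ as in Lemma 2. Unused coordinates are independent standard Gaussians.

**Assigning the budgets.** Put $s_1=0$ and process the blocks in order. While treating block $\ell$, write $k=k_\ell$, and write $f_{v,j},g_j,u_j$ for the objects of Lemma 6 with $\alpha=\alpha_\ell$.

For $1\le j\le k$, apply Lemma 3 with

$$B=2^jk,\qquad H=h(B)\ge a_\ell\sqrt j,\qquad u=s_\ell+u_j.$$

Let $J_\ell\in\{0,\dots,k\}$ be the largest index such that (P) holds for all $1\le j\le J_\ell$. Set $s_{\ell+1}=s_\ell+u_{J_\ell}$.

To see that Lemma 3 applies, note that $u_j\le6\kappa H$. For $\ell>1$, the growth conditions also give

$$s_\ell\le12\kappa\,a_{\ell-1}\sqrt{k_{\ell-1}}\le12\kappa\,h(2^{k_{\ell-1}}k_{\ell-1})\le12\kappa H.$$

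So $u\le H/3$ when $\kappa\le1/54$.

For $1\le j\le J_\ell$, let group $(\ell,j)$ consist of the ranks in $(s_\ell+u_{j-1},s_\ell+u_j]$. Give its records the sub-probability density

$$\prod_{\ell'<\ell}f_{v_{\ell'},J_{\ell'}}\ \cdot\ (f_{v_\ell,j-1}-f_{v_\ell,j})\ \cdot\prod_{\ell'>\ell}f_{v_{\ell'},0},$$

where each factor acts on its own block. Give the final group, $U>s_{L+1}$, the density $\prod_\ell f_{v_\ell,J_\ell}$. Each mass equals the probability of the corresponding interval. The densities telescope to that of $\mathcal N(\mu,I)$, so both marginals are correct.

By (P) and $u_j\le j$, every budget in group $(\ell,j)$ is at most

$$\frac{3(2e)^jk_\ell\,e^{s_\ell}}{n\,a_\ell\sqrt j}.\tag{6}$$

This group has probability at most $e^{-s_\ell}u_j$. Hence $n\beta_{(\ell,j)}\le18\kappa(2e)^jk_\ell$. Since $k(2e)^k\le16^k$, it follows that

$$n\sum_{\ell'<\ell}\sum_j\beta_{(\ell',j)}\le C\kappa k_\ell.\tag{7}$$

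**Bounding the information.** Fix $\ell$ and condition on all directions other than $v_\ell$. Write $J=J_\ell$. Within each group, the blocks are independent.

Define $\mathbb Q$ by changing only the conditional law of block $\ell$. In groups $(\ell',j)$ with $\ell'\le\ell$, replace $v_\ell$ by a fixed unit vector. In all later groups, use $g_J/\int g_J$. Apply Lemma 4, with $\mathcal A$ the groups of the first kind. There are three contributions.

- For $\ell'<\ell$, the total variation distance is at most $\alpha_\ell$. By (7), these groups contribute at most $C\kappa k_\ell$.
- For group $(\ell,j)$, probability times total variation is at most $2\alpha_\ell e^{-s_\ell}e^{-4(j-1)}$, by Lemma 6. By (6), these groups contribute at most $C\kappa k_\ell\sum_j(2e^{-3})^j\le C\kappa k_\ell$.
- The later groups contribute zero if $J=k_\ell$, and at most $2ne^{-s_\ell}\alpha_\ell^2e^{-3J}$ otherwise. In the latter case (S) holds at $J+1$, so $ne^{-s_\ell}\le9(2e)^{J+1}k_\ell/a_\ell^2$. The contribution is then at most $C\kappa^2k_\ell$.

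The law $\mathbb Q$ does not depend on $v_\ell$, and the directions are independent. Therefore

$$I(v_\ell;\hat\mu)\le I\big(v_\ell;\hat\mu\mid(v_{\ell'})_{\ell'\ne\ell}\big)\le C\kappa k_\ell.$$

For small $\kappa$, Lemma 2 completes the proof. ∎

### 5.2 List Reduction: A Primitive for Self-Selected Data

Let $P_\theta=\mathcal N(\theta,I)$, with density $p_\theta$. Call a multiset $S$ of records *$\theta$-plausible* if

$$|S\cap A|\le nP_\theta(A)+C_0M^3\sqrt{nd}$$

for every $M\ge1$ and every intersection $A$ of $M$ open or closed halfspaces. Apply the VC bound and Markov's inequality, and sum over $M$. For large $C_0$, the full sample is then $\mu$-plausible with probability at least $0.99$.

Let $\mathrm{cost}_D(\theta)$ be the least total budget of users whose deletion leaves a $\theta$-plausible set. This is a weighted, deletion-only form of inverse sensitivity [AD20, FDY22]. Subsets of plausible sets are plausible. Hence adding $(x,\varepsilon)$ raises the cost by an amount in $[0,\varepsilon]$.

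**Lemma 7 (Overlap).** If $w=\mathbb E\max_{i\le M}\langle\theta_i,Z\rangle$, then $\int\min_ip_{\theta_i}\le e^{-w/5}$.

*Proof.* Translate so that $\theta_1=0$, and let $\Delta=\max_i\|\theta_i\|$. By Gaussian concentration,

$$\int\min_ip_{\theta_i}\le\mathbb E\exp\big(\min_i\langle\theta_i,Z\rangle\big)\le e^{-w+\Delta^2/2}.$$

Keeping only two of the densities gives the bound $2\Phi(-\Delta/2)\le e^{-\Delta^2/8}$. Take the geometric mean of these bounds with weights $1/5$ and $4/5$. ∎

**Lemma 8 (Few means have low cost).** Suppose $h_D(B)<H$. Let $\theta_1,\dots,\theta_M$ have cost at most $b$ and pairwise distances at least $r$. If

$$\delta:=MbH/B+C_0M^4e^H\sqrt{d/n}\le1/2,$$

then $r\sqrt{\ln M}\le C(H+\delta)$.

*Proof.* Choose $\tau$ with value less than $H$ in (1). Let $S$ be the records with budget at least $\tau$, and let $N=N_D(\tau)\le|S|$. For each $i$, deleting at most $b/\tau$ points makes $S$ plausible for $\theta_i$.

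Let $A_i$ be the set on which $p_{\theta_i}$ is the smallest of the densities, with ties broken by index. These sets partition $\mathbb R^d$, and each is an intersection of at most $M$ halfspaces. Apply plausibility for $\theta_i$ to $A_i$ and sum over $i$:

$$N\le n\int\min_ip_{\theta_i}+Mb/\tau+C_0M^4\sqrt{nd}.$$

Divide by $N$, and use (4) and Lemma 7. This gives $1\le e^{H-w/5}+\delta$, so $w\le5(H+2\delta)$. Conclude by Sudakov's inequality. ∎

The next lemma is a form of the star and midpoint arguments used in aggregation [Aud07, DRZ12, KRV24].

**Lemma 9 (Midpoints).** For every nonempty finite set $\mathcal L$ and point $\theta_0$, there are $y,z\in\mathcal L$ whose midpoint $m$ satisfies

$$\|\theta-m\|^2\le\mathrm{dist}(\theta,\mathcal L)^2+3\|\theta-\theta_0\|^2\quad\text{for all }\theta.$$

*Proof.* Choose $(y,z)\in\mathcal L^2$ to minimize

$$Q(y,z)=\tfrac12\|\theta_0-y\|^2+\tfrac12\|\theta_0-z\|^2-\tfrac16\|y-z\|^2.$$

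For $z'\in\mathcal L$, expand $2Q(y,z)\le Q(z',z)+Q(y,z')$ using the parallelogram law. The result is

$$\|\theta_0-m\|^2\le\|\theta_0-z'\|^2-\tfrac13\|z'-m\|^2.$$

Consequently,

$$\|\theta-m\|^2-\|\theta-z'\|^2\le2\langle\theta-\theta_0,z'-m\rangle-\tfrac13\|z'-m\|^2\le3\|\theta-\theta_0\|^2.\qquad∎$$

> **Algorithm 2: ReduceList.** Input: $D$, a public list $\mathcal L$, an integer $j\ge1$, and $r>0$.
>
> 1. Set $M_j=\lfloor2^{j/20}\rfloor$ and $b=8j^2(2M_j\ln|\mathcal L|+j+5)$.
> 2. A *candidate* is an $M_j$-tuple of midpoints of pairs from $\mathcal L$. A candidate $\mathcal L'$ *loses* $\theta$ if $\mathrm{dist}(\theta,\mathcal L')^2>\mathrm{dist}(\theta,\mathcal L)^2+3r^2$.
> 3. Give it the score $s(\mathcal L')=\min\{b,\ \inf\{\mathrm{cost}_D(\theta):\mathcal L'\text{ loses }\theta\}\}$.
> 4. Return a candidate with probability proportional to $\exp(s(\mathcal L')/(8j^2))$.

**Lemma 10.** Algorithm 2 is $1/(8j^2)$-private. Suppose that $\mathrm{cost}_D(\mu)=0$, and that $\mathcal K=\{\theta:\mathrm{cost}_D(\theta)<b\}$ contains no $M_j+1$ points with pairwise distances at least $r$. Then the output loses $\mu$ with probability at most $e^{-j-5}$.

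*Proof.* Privacy follows from Lemma 1. A maximal $r$-separated subset of $\mathcal K$ has at most $M_j$ points and covers $\mathcal K$ at radius $r$. Applying Lemma 9 to each of its points gives a candidate that loses no point of $\mathcal K$. This candidate has score $b$.

Every candidate that loses $\mu$ has score $0$. There are at most $|\mathcal L|^{2M_j}$ candidates, so the failure probability is at most $|\mathcal L|^{2M_j}e^{-b/(8j^2)}=e^{-j-5}$. ∎

### 5.3 PDP Mean Estimation

A *chain* is a sequence of integers $d=k_0\ge k_1>\dots>k_t=1$ with $t\ge1$. For a positive function $g$, define

$$\Gamma(g)^2=\min_{\text{chains}}\ \sum_{\ell=1}^t\frac{g(2^{k_\ell}k_{\ell-1})^2}{k_\ell}.$$

**Lemma 11.** $\Gamma(h)\le C\rho$.

*Proof.* Say that a step $k\to j$ has length $h(2^jk)/\sqrt j$. Let $j(k)$ attain the minimum defining $a(k)$, and let $k^*$ be a large constant.

Suppose we are at $k\ge k^*$. Put $\lambda=\lceil\log_2k\rceil$ and $A=\max_{\lambda\le k'\le k}a(k')$. We claim that a *round* of at most two decreasing steps, each of length at most $\sqrt3A$, reaches an integer below $2\lambda$.

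If $j(k)<2\lambda$, step to $j(k)$. Otherwise let $j^\circ$ be the least integer in $[2\lambda,k]$ with $h(2^{j^\circ})\le A\sqrt{j^\circ}$. It exists because $j(k)$ qualifies. Step to $k'=\lfloor j^\circ/2\rfloor\ge\lambda$. Since $2^{k'}k\le2^{j^\circ}$ and $j^\circ\le3k'$, this step has length at most $\sqrt3A$.

Now $j(k')<j^\circ$ and $h(2^{j(k')})\le A\sqrt{j(k')}$. The minimality of $j^\circ$ forces $j(k')<2\lambda$. Step to $j(k')$ unless it equals $k'$. This proves the claim.

If $m=\log^*k$, then $A^2$ is at most the sum of the terms $m-1$ and $m$ in (2). Two rounds bring $k$ to at most $\log_2k$, so at most two rounds start at any value of $m$. The squared lengths therefore sum to at most $C\rho^2$.

Once $k<k^*$, step to $1$ if the chain is not yet complete. This step has length $h(2k)\le\sqrt{k^*}\,a(k)\le C\rho$. ∎

> **Algorithm 3: PDPMeanEstimation.** Input: $D$ and $R\ge1$.
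>
> 1. Compute $\hat h$, the value $\hat\rho=\Gamma(\hat h)$, and a minimizing chain. If $\hat\rho>c_0$, return $0$.
> 2. Run Algorithm 1. Let $\mathcal L_0$ be a minimal $\hat\rho$-net of the ball of radius $C\hat h(d)$ around its output.
> 3. For $\ell=1,\dots,t$, set
> $$H_\ell=\hat h(2^{k_\ell}k_{\ell-1}),\qquad\sigma_\ell=2^{k_\ell/4}\sqrt{d/n},\qquad r_\ell=C_1(H_\ell+\sigma_\ell)/\sqrt{k_\ell},$$
> and compute $\mathcal L_\ell=\mathrm{ReduceList}(D,\mathcal L_{\ell-1},k_\ell,r_\ell)$.
> 4. Return the single point of $\mathcal L_t$.

Here $c_0$ is a small constant and $C_1$ is a large one.

**Theorem 8.** Algorithm 3 is $\frac12$-private. Let the $n$ records be i.i.d. $\mathcal N(\mu,I)$ with $\|\mu\|\le R$, and let the budgets depend on them arbitrarily. With probability at least $0.9$, whenever $R=1$ or (5) holds,

$$\|\hat\mu-\mu\|\le C\min\{1,\hat\rho\}\le C'\min\{1,\Gamma(\bar h_D)\}.$$

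Consequently, with $\rho$ computed from $h_\nu$,

$$\mathrm{Err}(\mathfrak N_{\rm k},\nu)\asymp\min\{1,\Gamma(h_\nu)\}\asymp\min\{1,\rho\}.$$

*Proof.* The privacy parameter is at most $\frac18+\frac18+\sum_{j\ge1}\frac1{8j^2}<\frac12$.

Assume the events in the proof of Theorem 6, and assume that the full sample is $\mu$-plausible. Then $\mathrm{cost}_D(\mu)=0$ and $\hat\rho\asymp\Gamma(\bar h_D)$. Under (5) we have $\hat\rho\le\hat h(2d)\le c_0$. If $\hat\rho>c_0$ and $R=1$, the output $0$ suffices. So let $\hat\rho\le c_0$.

For every integer $j\ge1$, we have $2^{j/2}\ge0.9j$. Since $H_\ell^2\le c_0^2k_\ell$, the cap in $\bar h_D$ is inactive along the chain. Thus $h_D(2^{k_\ell}k_{\ell-1})<H_\ell$. It follows that

$$\hat\rho^2\ge\frac{H_1^2}{k_1}\ge\frac{4\cdot2^{k_1}d}{nk_1}\ge3.6\cdot2^{k_1/2}\,\frac dn\ge\sum_\ell\sigma_\ell^2.\tag{8}$$

**The initial list.** By Theorem 6, $\mathrm{dist}(\mu,\mathcal L_0)\le\hat\rho$. Also $\hat h(d)\le CH_1\le C\sqrt{k_1}\,\hat\rho$, so the volume bound for nets gives $\ln|\mathcal L_0|\le Ck_1d$.

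**One reduction.** Write $j=k_\ell$ and $k=k_{\ell-1}$. At every step $\ln|\mathcal L_{\ell-1}|\le Cjk$. Hence the parameter $b$ of Algorithm 2 is at most $Cj^3M_jk$.

Apply Lemma 8 with $B=2^jk$, $H=H_\ell$ and $M=M_j+1$. Here $2^{j/20}<M\le2^{1+j/20}$. For small $c_0$, we also have $e^H\le2^{j/20}$. Using (8),

$$\delta\le Cj^32^{j/10-j}H_\ell+C\sigma_\ell\le C\big(H_\ell/\sqrt j+\sigma_\ell\big)\le C\hat\rho\le\tfrac12.$$

So any $M$ points of cost at most $b$ include two at distance at most $C(H_\ell+\sigma_\ell)/\sqrt j$. For large $C_1$, this is less than $r_\ell$, and Lemma 10 applies.

**The total error.** The $k_\ell$ with $\ell\ge1$ are distinct. Therefore, except with probability $\sum_je^{-j-5}<0.01$, no step loses $\mu$. Since $M_1=1$, the last list is a single point. By (8),

$$\|\hat\mu-\mu\|^2\le\hat\rho^2+3\sum_\ell r_\ell^2\le C\hat\rho^2.$$

The minimax statement follows from Lemma 5(b), Lemma 11 and Theorem 7. ∎

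The radius $C\min\{1,\hat\rho\}$ is itself private, so for $R=1$ Algorithm 3 gives a confidence ball valid under any dependence. This also safeguards estimators designed for independent budgets. Run both estimators with half the budgets, which at most doubles $h$, and project the other estimate onto the ball. Whenever the ball contains $\mu$, the resulting error is at most the smaller of the ball's diameter and the other estimator's error.

### 5.4 Comparison with Thresholding

**Corollary 1.** Let $\nu=\eta\delta_\varepsilon+(1-\eta)\delta_1$, with $0<\eta\le1/2$ and $0<\varepsilon\le1$. If $d\le n$, then $\mathrm{Err}(\mathfrak N_{\rm k},\nu)$ has the order displayed in (3).

*Proof.* Considering $\tau\le\varepsilon$ and $\varepsilon<\tau\le1$ in (1) gives

$$h(B)\asymp\sqrt{B/n}+B/n+\eta\min\{1,B/K\}.$$

Write $\Lambda=\log_2(2+n\eta^2/d)$.

For the upper bound, the chain $d\to1$ gives $C(\sqrt{d/n}+\eta\min\{1,d/K\})$. This suffices unless $d\le n\eta^2$ and $1\le K\le d^{3/2}$. In that case, use $d\to j\to1$ with $j=\min\{\lceil\Lambda/2\rceil,\lceil K^{2/3}\rceil\}$, omitting the last step if $j=1$. Since $2^jd/n\le4\eta^2$, the first step has length at most $C\eta/\sqrt j$. The second has length at most $C(\sqrt{d/n}+\eta K^{-1/3})$.

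For the lower bound, first note that $a(d)\gtrsim\sqrt{d/n}$. Next, $a(k)\gtrsim\eta\min\{k/K,k^{-1/2}\}$, which we use at $k=\min\{d,\lceil K^{2/3}\rceil\}$. Finally, separating $j\le2\Lambda$ from $j>2\Lambda$ gives $a(d)\gtrsim\eta\min\{d/K,\Lambda^{-1/2}\}$. The maximum of these three bounds has the required order. ∎

A *threshold mechanism* fixes $\tau$ as a function of $n,d,\nu$, ignores the records with budgets below $\tau$, and is $\tau$-differentially private on the rest.

**Corollary 2.** On $\mathfrak N_{\rm k}$, the best threshold mechanism has worst-case error of order $\min\{1,h_\nu(d)\}$. Its ratio to the minimax error is at most $C\min\{d^{1/3},\sqrt{\log(2n)}\}$. For every $n\ge d^2$, some $\nu$ attains this ratio up to a constant.

*Proof.* For the upper bound, use Algorithm 1 with $R=1$ and $H=Ch_\nu(d)$, together with Lemma 5(b).

A threshold mechanism satisfies PDP for the reduced budgets $\tau\mathbf 1\{\varepsilon\ge\tau\}$. For those budgets, (1) equals $u+g(B)$, where

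$$u=\ln\frac n{N(\tau)},\qquad g(B)=\inf_{0<\tau'\le\tau}\Big\{\tau'+\frac B{\tau'N(\tau)}\Big\}.$$

Substituting $\tau'/\sqrt t$ for $\tau'$ shows that $g(tB)\ge\sqrt t\,g(B)$ for $t\ge1$. Thus the reduced profile has $a(1)\ge u$ and $a(d)\ge g(d)$. Since $u+g(d)\ge h_\nu(d)$, Theorem 7 gives the matching lower bound.

Now let $H=\min\{1,h_\nu(d)\}$, and return to the original profile. From $h(B)\ge H\min\{1,B/d\}$ we obtain $a(k)\ge H\min\{k/d,k^{-1/2}\}$. Taking $k=\lceil d^{2/3}\rceil$ gives $\rho\gtrsim Hd^{-1/3}$. From $h(2^jd)\ge\max\{H,2\sqrt{2^jd/n}\}$ we obtain $a(d)\gtrsim H/\sqrt{\log(2n)}$. This bounds the ratio.

For attainment, the case $d=1$ is trivial. For $d\ge2$, apply Corollary 1 with $\eta=1/2$ and $K=d$. ∎

The sum in (2) cannot be replaced by its largest term. Take $\alpha=d^{-1/2}$, $n\ge d4^d$ and $q(u)=e^{u^2/\alpha^2}/(n\alpha)$. For $2\le B\le4^d$, the choice $u=\alpha\sqrt{\ln B}$ is optimal in (1) up to constants, so $h(B)\asymp\alpha\sqrt{\ln B}$. Every $a(k)$ is then of order $\alpha$, while the minimax error is of order $\alpha\sqrt{1+\log^*d}$.
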